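\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cd}{\stackrel{D}{\longrightarrow}}

\title{Weibull, but which Weibull?\\ The exact range of the limit theorem for the Stein--Laplace test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{{\em MSC 2010 subject classifications.} Primary 62G10; Secondary 62E20, 62F40}
\footnotetext{{\em Key words and phrases.} Goodness-of-fit; Weibull distribution; Stein operator; Lindeberg condition; parametric bootstrap}}

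\begin{abstract}
Ebner, Fischer, Henze and Mayer found the limit null distribution of a weighted $L^2$-statistic for the Weibull family, assuming that the true parameters converge to a point of the open parameter space. We admit arbitrary parameter sequences and prove that the approximation by the squared norm of a Gaussian element holds if and only if the scalar variable $\min(X,1/X)$ satisfies a Lindeberg condition. This yields sharp thresholds for shape and scale, and new limit laws at the boundary. Under the same condition we treat contiguous alternatives and justify the parametric bootstrap. Without it, the bootstrap test can exceed its level asymptotically. We also show that the test is consistent against every non-Weibull law, with no assumption on moments or on the convergence of the estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}
Since \cite{W51}, the distributions $W(\lambda,k)$ with densities
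\[
f(x,\lambda,k)=k\lambda^{-k}x^{k-1}\exp\big(-(x/\lambda)^k\big),\qquad x>0,\quad \theta=(\lambda,k)\in\Theta=(0,\infty)^2,
\]
have been a standard model for lifetimes and breaking strengths. Given independent copies $X_1,\ldots,X_n$ of a positive random variable $X$, one wants to test the hypothesis $H_0$ that $X\sim W(\lambda,k)$ for some $\theta\in\Theta$.

Starting from the density approach to Stein's method \cite{LS13}, Ebner, Fischer, Henze and Mayer \cite{EFHM} proposed to reject $H_0$ when $T_n=\int_0^\infty V_n^2(t)w(t)\dd t$ is large. Here
\[
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\bigg[\Big(\widehat k_n\big(X_j/\widehat\lambda_n\big)^{\widehat k_n}-\widehat k_n+1\Big)\frac{1-\e^{-tX_j}}{X_j}-t\e^{-tX_j}\bigg],
\]
$\widehat\theta_n=(\widehat\lambda_n,\widehat k_n)$ is the maximum likelihood or the moment estimator, and $w$ is a positive weight with
\begin{equation}\label{w}
\int_0^\infty(1+t^4)w(t)\dd t<\infty .
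\end{equation}
Their main result \cite[Theorem 5]{EFHM} concerns samples from $W(\lambda_n,k_n)$ with $(\lambda_n,k_n)\to\theta_0\in\Theta$. It states that $T_n$ converges in law to the squared norm of a Gaussian element. From it they derive the validity of a parametric bootstrap. They prove consistency for alternatives that have moments of all positive orders and under which $\widehat\theta_n$ converges in $\Theta$.

Later work keeps restrictions of this kind. For general kernel Stein statistics, \cite{BRB} assumes a compact parameter space and moment bounds, while \cite{HN} fixes the true parameter and, under alternatives, assumes that the estimator converges. For a Stein--Laplace test of the Pareto law, \cite{BEK} treats convergent parameter sequences and alternatives with a logarithmic moment. The position of $\theta$ is immaterial for tests that first standardize the data, see \cite{BAV,MM}. The law of $T_n$, in contrast, depends on both parameters, and thus even on the unit of measurement. To our knowledge, the range of parameters for which its limit theory is valid has not been determined.

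We determine this range, for both estimators and every weight satisfying \eqref{w}. Our main result, Theorem \ref{main}, gives a necessary and sufficient condition on $(\lambda_n,k_n)$, and the condition does not involve $w$. For example, use maximum likelihood, fix $k$ and let $\lambda_n\to\infty$. If $k>2$, the Gaussian approximation always holds. If $k=2$, it holds exactly when $\lambda_n\le n^{1/2+o(1)}$, and if $k<2$, exactly when $\lambda_n=o(n^{1/k})$. The difficulty is that the variance of $V_n$ may vanish at any rate, so all errors must be small relative to it. We achieve this by Hardy-type bounds for the Stein operator of $\log X$. The same uniformity leads to consistency against all alternatives (Theorem \ref{cons}).

Section \ref{sec:AT} contains the results, and Section \ref{sec:CO} lists some open questions. All proofs are in Appendix \ref{sec:P}. We write $\HH=L^2((0,\infty),w(t)\dd t)$, with norm $\|\cdot\|$, so that $T_n=\|V_n\|^2$. Unless stated otherwise, $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $w$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

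\section{Asymptotic Theory}\label{sec:AT}
Let $Z,Z_1,Z_2,\ldots$ be independent with density $p(z)=\exp(z-\e^z)$, $z\in\R$. We realize a sample from $W(\lambda,k)$ as $X_j=\lambda\e^{Z_j/k}$, and we put $X=\lambda\e^{Z/k}$. In the $n$th row of the triangular array, the parameter is $\theta_n=(\lambda_n,k_n)$, where $(\theta_n)$ is an \emph{arbitrary} sequence in $\Theta$.

\subsection{Estimation of $\lambda_n$ and $k_n$}
The moment estimators are $\widehat k_n=\pi/(\sqrt6\,s_n)$ and $\log\widehat\lambda_n=n^{-1}\sum_j\log X_j+\gamma/\widehat k_n$, where $s_n^2$ is the sample variance of the $\log X_j$ and $\gamma$ is Euler's constant. For either method of estimation, put
\[
\widehat a=\widehat k_n\log(\lambda/\widehat\lambda_n),\qquad \widehat b=\widehat k_n/k,\qquad\text{so that}\qquad (X_j/\widehat\lambda_n)^{\widehat k_n}=\e^{\widehat a+\widehat bZ_j}.
\]
By equivariance, $(\widehat a,\widehat b)$ is a function of $Z_1,\ldots,Z_n$ that does not involve $\theta$. Hence the classical linear representation for $\lambda=k=1$, see \cite[Theorems 3 and 4]{EFHM}, gives
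\begin{equation}\label{eta}
\eta_n:=\sqrt n\,(\widehat a,\widehat b-1)^\top=\frac1{\sqrt n}\sum_{j=1}^n\psi(Z_j)+o_\PP(1),
\end{equation}
with a remainder that is free of $\theta$. To describe $\psi$, let
\[
\rho(z)=\big(1-\e^z,\;1+z(1-\e^z)\big)^\top,\qquad J=\E[\rho(Z)\rho(Z)^\top]
\]
be the score and the Fisher information of the family $b\,p(a+bz)$ at $(a,b)=(0,1)$. For maximum likelihood, $\psi=J^{-1}\rho$. For the moment estimators,
\[
\psi_2(z)=\frac12-\frac3{\pi^2}(z+\gamma)^2,\qquad \psi_1(z)=\gamma\psi_2(z)-(z+\gamma).
\]
In both cases, $\E\psi(Z)=0$ and $\E[\psi(Z)\rho(Z)^\top]$ is the identity matrix.

\subsection{Limit distribution under $H_0$}
The Stein operator of $p$, which also underlies the tests in \cite{BAV}, is $\A u(z)=u'(z)+(1-\e^z)u(z)$. Define $\HH$-valued functions on $\R$ by
\[
\varphi(s)(t)=\e^{-s}\big(1-\exp(-t\e^s)\big),\qquad g(z)=-k\,\varphi(\log\lambda+z/k),
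\]
and
\begin{equation}\label{W}
W_\theta(z)=\A g(z)-\psi(z)^\top d,\qquad\text{where } d=\E[\rho(Z)\A g(Z)]\in\HH^2 .
\end{equation}
Then $W_\theta(Z)$ is the centered influence function of \cite[Theorem 5]{EFHM}, written on the logarithmic scale. Let $\mathcal W_\theta$ be a centered Gaussian element of $\HH$ with the same covariance operator, and let $\sigma_\theta^2=\E\|W_\theta(Z)\|^2$. Finally, put
\[
M_\theta=\min(X,1/X),\qquad
\tau_\theta^2=\begin{cases}\E M_\theta^2&\text{for maximum likelihood},\\
\E M_\theta^2+k^2\min(1,\lambda^{-2})&\text{for the moment estimators}.\end{cases}
\]
The first result says that $V_n$ can be linearized on the whole parameter space.

\begin{Theorem}\label{lin}
We have $\sigma_\theta\asymp\tau_\theta/(1+k)$ for maximum likelihood and $\sigma_\theta\asymp\tau_\theta$ for the moment estimators. In both cases, for each $\varepsilon>0$,
\[
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\ \PP\bigg(\Big\|V_n-\frac1{\sqrt n}\sum_{j=1}^nW_\theta(Z_j)\Big\|>\varepsilon\sigma_\theta\bigg)=0 .
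\]
\end{Theorem}

Let $H_{n,\theta}$ be the distribution function of $T_n$ under $W(\lambda,k)$. Our main result is as follows.

\begin{Theorem}\label{main}
For either estimator and any sequence $(\theta_n)$ in $\Theta$, we have
\begin{equation}\label{G}
\lim_{n\to\infty}\ \sup_{x\ge0}\big|H_{n,\theta_n}(x)-\PP\big(\|\mathcal W_{\theta_n}\|^2\le x\big)\big|=0
\end{equation}
if and only if
\begin{equation}\label{L}\tag{L}
\lim_{n\to\infty}\tau_{\theta_n}^{-2}\,\E\big[M_{\theta_n}^2\,1\{M_{\theta_n}>\varepsilon\sqrt n\,\tau_{\theta_n}\}\big]=0\qquad\text{for each }\varepsilon>0 .
\end{equation}
\end{Theorem}

Since $M_\theta\le1$, condition \eqref{L} holds whenever $n\tau_{\theta_n}^2\to\infty$, and in particular if $\theta_n\to\theta_0\in\Theta$. In that case $W_{\theta_n}(Z)\to W_{\theta_0}(Z)$ in mean square, and we recover \cite[Theorem 5]{EFHM} for the two estimators proposed there. We now evaluate \eqref{L} near the boundary of $\Theta$.

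\begin{Corollary}\label{cor}
Let the parameters be estimated by maximum likelihood.
\begin{enumerate}
\item[(a)] If $\liminf k_n>2$, or if $\liminf k_n>0$ and $\limsup\lambda_n<\infty$, then \eqref{G} holds.
\item[(b)] If $(k_n)$ is bounded and $\limsup k_n|1-\lambda_n^{-k_n}|<2$, then \eqref{G} is equivalent to $nf(1,\lambda_n,k_n)\to\infty$.
\item[(c)] If $k_n=2$ and $\lambda_n\to\infty$, then \eqref{G} is equivalent to $\limsup(\log\lambda_n)/\log n\le1/2$.
\item[(d)] If $k_n\to0$ and $\liminf k_n\lambda_n^{-k_n}>2$, then \eqref{G} is equivalent to $(k_n\log n-2)/\sqrt{k_n}\to+\infty$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
By (a), the approximation is uniform on $\{\lambda>0,\ k\ge2+\varepsilon\}$. By (b), for fixed $\lambda$ and $k_n\to0$ it holds exactly when $nk_n\to\infty$. This includes sequences with $\sqrt n\,k_n\to0$, for which $|\log(\widehat\lambda_n/\lambda)|\to\infty$ in probability. The threshold in (d) is of the type known for sums of high powers of independent variables, see \cite{BBM,B06}.

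Replacing $w(t)$ by $w(ct)$ amounts to dividing the data by $c$ and multiplying $T_n$ by $c^{-3}$. Thus Theorem \ref{main}, with $\lambda_n/c_n$ in place of $\lambda_n$, also covers every deterministic sequence of tuning parameters $c_n>0$.
\end{Remark}

The next theorem exhibits two limit laws at the boundary. Condition \eqref{L} holds in part (a) and fails in part (b). Part (a) is related to the reduction of weighted $L^2$-statistics to a single component for extreme tuning parameters and fixed $n$, see \cite{BGH}.

\begin{Theorem}\label{bdry}
Let the parameters be estimated by maximum likelihood.
\begin{enumerate}
\item[(a)] Suppose that $k_n\to\infty$, or that $\lambda_n\to\infty$ and $\liminf k_n>2$, or that $\lambda_n\to0$ and $\liminf k_n>0$. Then $T_n/\sigma_{\theta_n}^2\cd\chi_1^2$.
\item[(b)] Let $k_n=k\in(0,2)$ and $n\lambda_n^{-k}\to\nu\in(0,\infty)$. Then
\[
nT_n\cd\Big\|\int_0^\infty\ell_x\,(\Pi-\Lambda)({\rm d}x)\Big\|^2,\qquad \ell_x(t)=(1-k)\frac{1-\e^{-tx}}x-t\e^{-tx},
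\]
where $\Pi$ is a Poisson process with intensity measure $\Lambda({\rm d}x)=\nu kx^{k-1}\dd x$.
\end{enumerate}
\end{Theorem}

\subsection{Behavior under contiguous alternatives}
Let $c_n:(0,\infty)\to\R$ be uniformly bounded measurable functions with $\int_0^\infty c_n(x)f(x,\lambda_n,k_n)\dd x=0$, and put $\zeta_n=\E[W_{\theta_n}(Z)\,c_n(\lambda_n\e^{Z/k_n})]$. The following extends \cite[Theorem 7]{EFHM}, where $\theta_n$ and $c_n$ are constant in $n$.

\begin{Theorem}\label{cont}
Assume \eqref{L}. If the observations in the $n$th row are independent with density $f(x,\lambda_n,k_n)(1+c_n(x)/\sqrt n)$, then
\[
\lim_{n\to\infty}\ \sup_{x\ge0}\big|\PP(T_n\le x)-\PP\big(\|\mathcal W_{\theta_n}+\zeta_n\|^2\le x\big)\big|=0 .
\]
\end{Theorem}

\subsection{Bootstrap procedure and consistency}
Fix $\alpha\in(0,1)$ and integers $m_n\to\infty$. The test of \cite{EFHM} draws $m_n$ samples of size $n$ from $W(\widehat\lambda_n,\widehat k_n)$ and recomputes the statistic, estimators included, on each of them. Let $H_n^*$ be the empirical distribution function of these values and $c_n^*=\inf\{x:H_n^*(x)\ge1-\alpha\}$. The test rejects if $T_n>c_n^*$. We write $\Phi$ for the standard normal distribution function.

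\begin{Theorem}\label{boot}
Let the sample come from $W(\lambda_n,k_n)$.
\begin{enumerate}
\item[(a)] Under \eqref{L}, we have $\sup_x|H_n^*(x)-H_{n,\theta_n}(x)|=o_\PP(1)$ and $\PP(T_n>c_n^*)\to\alpha$.
\item[(b)] Use maximum likelihood, and let $\lambda_n=1$ and $k_n=\kappa/(n\log n)$, where $\kappa>0$ and $\beta:=\exp(-\kappa/\e)>\alpha$. Then, with an absolute constant $c_0>1$,
\[
\lim_{n\to\infty}\PP(T_n>c_n^*)=\beta\,\Phi\big(c_0\Phi^{-1}(\alpha/\beta)\big).
\]
\end{enumerate}
\end{Theorem}

The limit in (b) exceeds $\alpha$ if $\alpha<\beta<2\alpha$. So for no $\alpha$ does the test have asymptotic level $\alpha$ uniformly on $\Theta$, and some restriction in (a) is unavoidable. Under alternatives, no restriction is needed.

\begin{Theorem}\label{cons}
Let $X_1,X_2,\ldots$ be independent with a common non-degenerate law on $(0,\infty)$ that is not a Weibull law. Then, for either estimator,
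\[
\liminf_{n\to\infty}T_n/n>0\quad\text{almost surely},\qquad\text{and}\qquad\lim_{n\to\infty}\PP(T_n>c_n^*)=1 .
\]
\end{Theorem}

If all observations coincide, the estimators do not exist. With the convention that one then rejects, the test is consistent against every alternative on $(0,\infty)$. This includes the Pareto and inverse Gamma laws in the simulations of \cite{EFHM}, which violate the moment assumptions of \cite[Theorem 8]{EFHM}.

\section{Conclusions and outlook}\label{sec:CO}
The range of the Gaussian limit theory for $T_n$ is determined by the single variable $\min(X,1/X)$, whatever the weight. Within this range the bootstrap is valid, and the test detects every fixed alternative.

We do not claim that \eqref{L} is necessary for the bootstrap, which may adapt to non-Gaussian limits such as that of Theorem \ref{bdry}(b). Its exact range of validity is open. So is the asymptotic size of the test over all of $\Theta$, for which Theorem \ref{boot}(b) gives only a lower bound. Data-dependent tuning parameters are not covered by our results.

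\appendix
\section{Proofs}\label{sec:P}
We often omit the indices $\theta$ and $n$. Put $\mu=\log\lambda$ and $S=\log X=\mu+Z/k$, and regard $M=\e^{-|S|}$ as a function of $Z$. For a real- or $\HH$-valued function $u$, let $|u|_r=(\E\|u(Z)\|^r)^{1/r}$. For $h\ge0$, let
\[
L_n(h)=\E\min\big(h^2(Z),\,h^4(Z)/n\big).
\]
This functional is monotone, and
\[
L_n(h_1+h_2)\le16\big(L_n(h_1)+L_n(h_2)\big),\qquad L_n(h)\le\min\big(|h|_2^2,\,|h|_4^4/n\big).
\]
With $t_\varepsilon=\E[h^2(Z)1\{h(Z)>\varepsilon\sqrt n\}]$, we have $\min(1,\varepsilon^2)t_\varepsilon\le L_n(h)\le\varepsilon^2|h|_2^2+t_\varepsilon$. So for an $L^2$-bounded sequence $(h_n)$, Lindeberg's condition is equivalent to $L_n(h_n)\to0$. In particular, \eqref{L} means $L_n(M/\tau)\to0$.

\subsection{Auxiliary results}
Let $I(z)=(-\infty,z)$ for $z\le0$ and $I(z)=(z,\infty)$ for $z>0$. For $h\ge0$, define
\[
K_1h(z)=(1+\e^z)\Big|\int_0^zh(x)\dd x\Big|,\qquad K_2h(z)=\frac{1+\e^z}{p(z)}\int_{I(z)}h(x)p(x)\dd x .
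\]
Let $u\in C^1(\R,\HH)$ have a bounded derivative. Then $(pu)'=p\,\A u$, and $pu$ and $\rho pu$ vanish at $\pm\infty$. Hence
\begin{equation}\label{stein}
\E\,\A u(Z)=0,\qquad \E[\rho'(Z)u(Z)]=-\E[\rho(Z)\A u(Z)],
\end{equation}
and, pointwise in $z$,
\begin{gather}
\|\A u\|\le\|u'\|+K_1\|u'\|+(1+\e^z)\|u(0)\|,\label{up}\\
(1+\e^z)\|u\|\le K_2\|\A u\|,\qquad \|u'\|\le\|\A u\|+K_2\|\A u\|.\label{down}
\end{gather}
The norm bounds in the next lemma are weighted Hardy inequalities, cf.\ \cite{M72}. We prove them directly.

\begin{Lemma}\label{hardy}
For $i\in\{1,2\}$ and $r\in\{2,4\}$, we have $|K_ih|_r\lesssim|h|_r$ and $L_n(K_ih)\lesssim L_n(h)$.
\end{Lemma}

\begin{proof}
For $z<0$ we have $p(z)\asymp\e^z$. With $\tilde h(z)=\e^{z/r}h(z)$,
\[
\e^{z/r}K_1h(z)\lesssim\int_z^0\e^{-(x-z)/r}\tilde h(x)\dd x,\qquad
\e^{z/r}K_2h(z)\lesssim\int_{-\infty}^z\e^{-(1-1/r)(z-x)}\tilde h(x)\dd x .
\]
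For $z>0$, substitute $y=\e^z$, so that $p(z)\dd z=\e^{-y}\dd y$, and put $\tilde h(y)=\e^{-y/r}h(\log y)$. Since $y/x\le1+y-x$ for $1\le x\le y$,
\begin{align*}
\e^{-y/r}K_1h(\log y)&\le2\int_1^y(1+y-x)\e^{-(y-x)/r}\tilde h(x)\dd x,\\
\e^{-y/r}K_2h(\log y)&\le2\int_y^\infty\e^{-(1-1/r)(x-y)}\tilde h(x)\dd x .
\end{align*}
All four bounds are convolutions with integrable kernels, so Young's inequality gives the first claim. For the second, let $h_1=h1\{h\le\sqrt n\}$ and $h_2=h-h_1$. Then
\[
L_n(K_ih)\lesssim|K_ih_1|_4^4/n+|K_ih_2|_2^2\lesssim|h_1|_4^4/n+|h_2|_2^2=L_n(h).\qedhere
\]
\end{proof}

\begin{Lemma}\label{curve}
The maps $F_j(s)=\e^{|s|}\varphi^{(j)}(s)$, $j=1,2$, extend to continuous maps from $[-\infty,\infty]$ to $\HH\setminus\{0\}$, with $F_1(-\infty)=F_2(-\infty)$ and $F_1(\infty)=-F_2(\infty)$. With $\iota(t)=t$, we have
\[
\|\varphi^{(j)}(s)\|\asymp-\langle\iota,\varphi'(s)\rangle\asymp\e^{-|s|},\qquad\|\varphi(s)\|\asymp\min(1,\e^{-s}),\qquad\|\varphi(s)-\iota1\{s<0\}\|\lesssim\e^{-|s|},
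\]
and
\begin{equation}\label{sep}
\|\varphi'(s)-\varphi'(s')\|\gtrsim\e^{-|s|}\min(1,|s-s'|),\qquad s,s'\in\R .
\end{equation}
\end{Lemma}

\begin{proof}
With $x=t\e^s$,
\[
\varphi'(s)(t)=-\e^{-s}\big(1-(1+x)\e^{-x}\big),\qquad\varphi''(s)(t)=\e^{-s}\big(1-(1+x+x^2)\e^{-x}\big).
\]
Both are bounded in modulus by $C\e^{-s}\min(1,x^2)\le C(1+t^2)\e^{-|s|}$. By \eqref{w} and dominated convergence, they are derivatives in $\HH$, and $F_1,F_2$ are continuous. Their limits are the function $-t^2/2$ at $-\infty$, and the constants $-1$ and $1$, respectively, at $+\infty$. Likewise, $\varphi(s)\to\iota$ as $s\to-\infty$ and $\e^s\varphi(s)\to1$ as $s\to\infty$. None of these functions is zero, and $F_1(s)$ is a negative function. Compactness of $[-\infty,\infty]$ and integration of $\varphi'$ now give all claims except \eqref{sep}.

It suffices to prove \eqref{sep} for $|s|\le|s'|$. Suppose that the ratio of the two sides tends to $0$ along such pairs $(s_n,s_n')$. We may assume that $(s_n,s_n')\to(s,s')\in[-\infty,\infty]^2$, that $\e^{|s_n|-|s_n'|}\to r\in[0,1]$, and that $|s_n-s_n'|\to\delta\in[0,\infty]$. If $\delta=0$, the ratio tends to $\|F_2(s)\|>0$. Hence $\delta>0$, and so $F_1(s)=rF_1(s')$. For finite $s$, $F_1(s)$ is a multiple of the Gamma distribution function with shape $2$ and rate $\e^s$. Thus no two of the functions $F_1(s)$, $s\in[-\infty,\infty]$, are proportional. It follows that $s=s'$ and $r=1$. This forces $\delta=0$, a contradiction.
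\end{proof}

Fix an orthonormal basis $(e_i)$ of $\HH$, and let $Q_N$ be the orthogonal projection onto $\{e_1,\ldots,e_N\}^\perp$.

\begin{Lemma}\label{struct}
\begin{enumerate}
\item[(a)] For maximum likelihood, $\sigma\asymp\tau/(1+k)$. For the moment estimators, $\sigma\asymp\tau$ and $|\A g|_2\lesssim\sigma$.
\item[(b)] $L_n(\|W\|/\sigma)+1/n\asymp L_n(M/\tau)+1/n$.
\item[(c)] $\varepsilon_N:=\sup_{\theta\in\Theta}|Q_NW_\theta|_2/\sigma_\theta\to0$ as $N\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $g'(Z)=-\varphi'(S)$, so $\|g'\|\asymp M$. Put $\delta_N=\max_j\sup_s\|Q_NF_j(s)\|$. The ranges of $F_1$ and $F_2$ are compact, so $\delta_N\to0$.

\emph{Maximum likelihood.} Let $v(z)=g(z)-g(0)-z\,\E g'(Z)$ and $h=\|v'\|$. Since $\rho=(\A1,\A z)^\top$ and $\psi=J^{-1}\rho$,
\begin{equation}\label{uv}
W=\A v-\psi^\top\E[\rho(Z)\A v(Z)]=\A u,\qquad\text{where } u(z)=g(z)-(1,z)J^{-1}d .
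\end{equation}
Moreover, $v(0)=0$ and $v'=u'-\E u'(Z)$. So \eqref{up}, \eqref{down} and Lemma \ref{hardy} give
\[
\|W\|\lesssim h+K_1h+|\psi|\,|h|_2,\qquad h\lesssim\|W\|+K_2\|W\|+\sigma .
\]
Using Lemma \ref{hardy} again, we obtain
\[
\sigma\asymp|h|_2,\qquad L_n(\|W\|/\sigma)+1/n\asymp L_n(h/|h|_2)+1/n .
\]
Let $S'$ be an independent copy of $S$. As $p\le1/\e$, we have $\PP(|S-S'|\ge1/(2k)\mid S)\ge1/2$. By \eqref{sep},
\[
2|h|_2^2=\E\|\varphi'(S)-\varphi'(S')\|^2\gtrsim\tau^2/(1+k)^2 .
\]
If $k\le5$, then (a) and (b) follow from $h\lesssim M+\tau$ and $M\lesssim h+\tau$. If $k>5$, then
\[
\e^{-|\mu|-|z|/5}\le M(z)\le\e^{-|\mu|+|z|/5},\qquad\|g'(z)-g'(0)\|\lesssim\frac{|z|}k\,\e^{-|\mu|+|z|/5}.
\]
Since $\E\e^{c|Z|}<\infty$ for $c<1$, this yields $|M|_4\asymp\tau\asymp\e^{-|\mu|}$ and $|h|_4\lesssim\tau/k$. So (a) holds, and both sides of (b) are of order $1/n$.

For any orthogonal projection $Q$ of $\HH$, the first identity in \eqref{uv} gives in the same way
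\begin{equation}\label{proj}
|QW|_2\lesssim|Qg'-\E Qg'(Z)|_2 .
\end{equation}
The upper bounds for $|h|_2$ used only $\|\varphi^{(j)}(s)\|\lesssim\e^{-|s|}$. Applying them to $Q_N\varphi$ gives $|Q_NW|_2\lesssim\delta_N\tau/(1+k)$, which proves (c).

\emph{Moment estimators.} We first rule out cancellation in \eqref{W} by showing that
\begin{equation}\label{d}
|d|:=(\|d_1\|^2+\|d_2\|^2)^{1/2}\lesssim\sigma .
\end{equation}
Put $\omega(z)=p(z)^{-1}\int_{-\infty}^z\psi(x)p(x)\dd x$. Integrating $pW$ over $(-\infty,z)$ gives $\|g(z)-\omega(z)^\top d\|\le\sigma/p(z)$. Suppose that $\sigma/|d|\to0$ along a sequence of parameters. We may assume that the matrices $(\langle d_i,d_j\rangle/|d|^2)_{i,j}$ converge to a positive semidefinite matrix $\Sigma$ of trace $1$. Then
\[
\|g(z)\|^2/|d|^2\to\omega(z)^\top\Sigma\,\omega(z)\qquad\text{for each }z .
\]
For $x\in\R^2\setminus\{0\}$, the function $x^\top\psi$ is a polynomial of degree $1$ or $2$. By l'H\^opital's rule, $x^\top\omega(z)/x^\top\psi(z)\to1$ as $z\to-\infty$. Diagonalizing $\Sigma$, we see that $|z|^{-2j}\omega(z)^\top\Sigma\,\omega(z)$ has a positive finite limit as $z\to-\infty$, for some $j\in\{1,2\}$.

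On the other hand, Lemma \ref{curve} gives $\log\|g(z)\|=\log k-D(z)+O(1)$, where $D(z)=\max(0,\mu+z/k)$. Fix a large $R$ and put $z_i=-R^{5-i}$, $i=1,\ldots,4$. Far enough along the sequence,
\[
D(z_{i+1})-D(z_i)=j\log R+O(1),\qquad i=1,2,3,
\]
where $O(1)$ is bounded in terms of $w$ only. The first of these differences is positive, so $D$ is affine on $[z_2,\infty)$. Then the second difference is $R$ times the third, which is impossible for large $R$. This proves \eqref{d}.

Now $\|\A g\|\lesssim\|W\|+|\psi|\sigma$, whence $|\A g|_2\lesssim\sigma$. Also $\|g(0)\|\asymp k\min(1,1/\lambda)$, so $|g'|_2+\|g(0)\|\asymp\tau$. From \eqref{up}, \eqref{down} and Lemma \ref{hardy} we get $\|g(0)\|\lesssim\sigma$ and
\[
\|W\|\lesssim M+K_1M+(1+\e^z+|\psi|)\tau,\qquad M\lesssim\|W\|+K_2\|W\|+(|\psi|+K_2|\psi|)\sigma .
\]
The functions multiplying $\tau$ and $\sigma$ have finite fourth moments, so Lemma \ref{hardy} yields (a) and (b). Finally, $\varphi(\mu)=-\int_\mu^\infty\varphi'(s)\dd s$ gives $|Q_NW|_2\lesssim|Q_Ng'|_2+\|Q_Ng(0)\|\lesssim\delta_N\tau$, and (c) follows.
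\end{proof}

\subsection{Proof of Theorem \ref{lin}}
The order of $\sigma$ is given by Lemma \ref{struct}(a). Put $q_{a,b}(z)=b(1-\e^{a+bz})$. Since $\varphi'(S)(t)=t\e^{-tX}-\varphi(S)(t)$, the identity
\begin{equation}\label{Vu}
V_n=\frac1{\sqrt n}\sum_{j=1}^n\big[u'(Z_j)+q_{\widehat a,\widehat b}(Z_j)u(Z_j)\big]
\end{equation}
holds with $u=g$. We keep this choice for the moment estimators. The likelihood equations say precisely that the right-hand side of \eqref{Vu} vanishes for affine $u$. For maximum likelihood we may therefore take the function $u$ from \eqref{uv}. In both cases $|\A u|_2\lesssim\sigma$, and thus $|u|_2\lesssim\sigma$ by \eqref{down}. Also, \eqref{W} gives $\E[\rho(Z)W(Z)]=0$, so in both cases \eqref{stein} yields
\[
W=\A u+\psi^\top\E[\rho'(Z)u(Z)].
\]
The gradient of $q_{a,b}(z)$ with respect to $(a,b)$ at $(0,1)$ is $\rho'(z)$. For $|a|,|b-1|\le1/2$, the second derivatives are bounded by $C(1+\e^{2z})$. Hence
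\begin{align*}
V_n-\frac1{\sqrt n}\sum_{j=1}^nW(Z_j)={}&\eta_n^\top\Big(\frac1n\sum_{j=1}^n\rho'(Z_j)u(Z_j)-\E[\rho'(Z)u(Z)]\Big)\\
&+\Big(\eta_n-\frac1{\sqrt n}\sum_{j=1}^n\psi(Z_j)\Big)^\top\E[\rho'(Z)u(Z)]+R_n,
\end{align*}
where, on the event $\{|\eta_n|\le\sqrt n/2\}$,
\[
\|R_n\|\lesssim\frac{|\eta_n|^2}{\sqrt n}\cdot\frac1n\sum_{j=1}^n(1+\e^{2Z_j})\|u(Z_j)\| .
\]
By the Cauchy--Schwarz inequality, the mean of the last average and the norm of $\E[\rho'(Z)u(Z)]$ are $\lesssim\sigma$. In the first bracket, split $\rho'$ according to whether $|\rho'|\le n^{1/4}$. Bounding the variance of the first part and the first moment of the second, we see that the expected norm of this bracket is at most
\[
\Big(n^{-1/4}+2\big(\E[|\rho'(Z)|^21\{|\rho'(Z)|>n^{1/4}\}]\big)^{1/2}\Big)|u|_2=o(1)\,\sigma,
\]
uniformly in $\theta$. Since $\eta_n$ is tight and \eqref{eta} does not involve $\theta$, the theorem follows.\hfill$\square$

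\subsection{Proof of Theorem \ref{main}}
Put
\[
\xi_n=W_{\theta_n}/\sigma_{\theta_n},\qquad U_n=n^{-1/2}\sum_{j=1}^n\xi_n(Z_j),\qquad G_n=\mathcal W_{\theta_n}/\sigma_{\theta_n}.
\]
By Theorem \ref{lin}, $V_n/\sigma_{\theta_n}=U_n+o_\PP(1)$. By Lemma \ref{struct}(b), \eqref{L} is equivalent to $L_n(\|\xi_n\|)\to0$.

\emph{Step 1: compactness.} We have $\E\|U_n\|^2=\E\|G_n\|^2=1$ and $\E\|Q_NU_n\|^2=\E\|Q_NG_n\|^2\le\varepsilon_N^2$. So both sequences are tight in $\HH$. Every subsequence has a further subsequence along which $U_n\cd U$, $G_n\cd G$, and all covariances $\E[\langle\xi_n(Z),e_i\rangle\langle\xi_n(Z),e_j\rangle]$ converge. It suffices to prove the equivalence along such a subsequence.

The limit $G$ is centered Gaussian. The variances $v_i=\E\langle G,e_i\rangle^2=\lim_n\E\langle U_n,e_i\rangle^2$ sum to $1$, because $\varepsilon_N\to0$. Thus $\|G\|^2$ is a weighted sum of independent $\chi_1^2$-variables whose weights sum to $1$. Its distribution function is continuous and strictly increasing on $[0,\infty)$, and $\E\exp(\|G\|^2/4)<\infty$. By P\'olya's theorem, \eqref{G} holds if and only if $\|U\|$ and $\|G\|$ have the same law.

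\emph{Step 2: sufficiency.} If $L_n(\|\xi_n\|)\to0$, the Lindeberg--Feller theorem shows that $U$ and $G$ have the same finite-dimensional projections in law. Hence they have the same law.

\emph{Step 3: necessity.} Suppose that $\|U\|$ and $\|G\|$ have the same law. Each $\langle U,e_i\rangle$ is infinitely divisible, being a limit of row sums of an array with i.i.d.\ rows. It is centered by uniform integrability, and $\E\exp(\langle U,e_i\rangle^2/4)<\infty$. By \cite[Theorem 26.1]{S99}, an infinitely divisible variable $Y$ with non-zero L\'evy measure satisfies $\E\exp(c|Y|\log|Y|)=\infty$ for all large $c$. Therefore $\langle U,e_i\rangle$ is Gaussian, possibly degenerate.

Fatou's lemma gives $\E\langle U,e_i\rangle^2\le v_i$. Both sides sum to $1$ over $i$, so equality holds for each $i$. Thus $\langle U_n,e_i\rangle\cd N(0,v_i)$, and the variances converge to $v_i$. If $v_i>0$, Feller's converse to Lindeberg's theorem \cite[Theorem 5.12]{K02} yields $L_n(|\langle\xi_n,e_i\rangle|)\to0$. If $v_i=0$, this is trivial. From $\|\xi_n\|\le\sum_{i\le N}|\langle\xi_n,e_i\rangle|+\|Q_N\xi_n\|$ we conclude that $\limsup_nL_n(\|\xi_n\|)\le16\varepsilon_N^2$. Letting $N\to\infty$ gives \eqref{L}.\hfill$\square$

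\subsection{Proof of Corollary \ref{cor}}
In this and the next subsection, constants may depend on the sequence $(\theta_n)$. Put $y=\lambda^{-k}$. The variable $Y=\e^Z$ is standard exponential, and $X=(Y/y)^{1/k}$.

(a) From $M\ge\e^{-|\mu|-|Z|/k}$ we get $\tau\gtrsim\e^{-|\mu|}$. In the first case, use $M\le\e^{-|\mu|+|Z|/k}$. In the second, use $M\le X\lesssim\e^{-|\mu|}Y^{1/k}$. Either way, $|M/\tau|_{2+\delta}$ is eventually bounded for some $\delta>0$, which implies \eqref{L}.

(b) The density $f_S$ of $S$ is log-concave, with $f_S(0)=f(1,\lambda,k)=:f_1$ and $(\log f_S)'(s)=k(1-y\e^{ks})$. Hence $f_S(s)\le f_1\e^{k(1-y)s}$, and so $\tau^2\lesssim f_1$. Since $k$ and $ky$ are bounded, $f_S\asymp f_1$ on $[-1,1]$. Thus $\tau^2\asymp\PP(|S|\le1)\asymp f_1$, and
\[
\min\big(1,1/(nf_1)\big)\lesssim L_n(M/\tau)\le1/(n\tau^2)\lesssim1/(nf_1).
\]

(c) Here $M^2=\min(Y/y,y/Y)$ and $l=\log(1/y)\to\infty$. The events $\{Y\le y\}$ and $\{Y>1\}$ each contribute at most $y$ to $\E M^2$. Uniformly in $x\in[y,1]$, we have $\E[M^21\{y<Y\le x\}]=y\log(x/y)+O(y)$. So $\tau^2=y(l+O(1))$. On $\{Y>y\}$, the event in \eqref{L} is $\{Y<y/(\varepsilon^2n\tau^2)\}$. The expression in \eqref{L} therefore equals $\max(0,1-l^{-1}\log n)+o(1)$, and $l=2\log\lambda$.

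(d) Let $r=2/k\to\infty$, and let $\widetilde\PP$ have density $X^2/\E X^2=Y^r/\Gamma(r+1)$ with respect to $\PP$. Under $\widetilde\PP$, the variable $Y$ has a Gamma law with shape $r+1$, so $(Y-r)/\sqrt r$ is asymptotically standard normal. As $\liminf y/r>1$, we have $|X-M|_2^2/|X|_2^2\le\widetilde\PP(Y>y)\to0$. Hence \eqref{L} is equivalent to Lindeberg's condition for $X/|X|_2$. This says that $\widetilde\PP(Y>x_n)\to0$ for each $\varepsilon>0$, where by Stirling's formula
\[
x_n=\big(\varepsilon^2n\Gamma(r+1)\big)^{1/r}=r\exp\Big(\frac{\log n-r+O(\log r)}r\Big).
\]
It holds if and only if $(x_n-r)/\sqrt r\to+\infty$, that is, $(\log n-r)/\sqrt r\to+\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{bdry}}
(a) Condition \eqref{L} holds by Corollary \ref{cor}(a). Take a subsequence as in Step 1 along which $\mu\to\mu_0\in[-\infty,\infty]$, and $k$ either tends to infinity or stays bounded. Let $Q$ be the orthogonal projection onto $F_2(\mu_0)^\perp$. If $k\to\infty$, then $\sigma\asymp\e^{-|\mu|}/k$, and
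\[
k\e^{|\mu|}\big\|Q\big(g'(z)-g'(0)\big)\big\|\le\Big|\int_0^z\e^{|x|/k}\|QF_2(\mu+x/k)\|\dd x\Big|\to0,
\]
with the majorant $C|z|\e^{|z|/5}$. If $k$ is bounded, then $\mu_0=\pm\infty$ and $QF_1(\mu_0)=0$. In this case $\|Qg'(Z)\|/\tau=(M/\tau)\|QF_1(S)\|\to0$ in $L^2$, since $|M/\tau|_{2+\delta}$ is bounded. In both cases, \eqref{proj} gives $|QW|_2=o(\sigma)$. So $G$ is concentrated on a line, and $\|G\|^2$ has the $\chi_1^2$-law.

(b) By the proof of Corollary \ref{cor}(b), $\sigma^2\asymp y\asymp1/n$. We have $\A g(Z)=\ell_X+kY\varphi(S)$, where $\|\ell_x\|\lesssim\min(1,1/x)$ and hence $\E\|\ell_X\|^2\lesssim y$. With $r=\min(2,2/k)>1$,
\[
\E\|Y\varphi(S)\|^2\lesssim\E\big[Y^2(y/Y)^r\big]=o(1/n).
\]
By \eqref{stein}, also $\|\E\ell_X\|=o(n^{-1/2})$. Next, $\A g(Z)/\sigma$ is bounded in $L^2$. It tends to $0$ in probability, because $\|\A g(Z)\|\lesssim(1+Y)/X=O_\PP(y^{1/k})$. So $|d|=o(\sigma)$, and Theorem \ref{lin} gives
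\[
\sqrt n\,V_n=\sum_{j=1}^n(\ell_{X_j}-\E\ell_X)+o_\PP(1).
\]
This sequence is tight by Step 1. Moreover, $nf(x,\lambda_n,k)\to\nu kx^{k-1}$ with the majorant $Cx^{k-1}$, and $\int_0^\infty\|\ell_x\|^2x^{k-1}\dd x<\infty$. As $n\|\E\ell_X\|^2\to0$, the characteristic functional of the sum at $v\in\HH$ converges to
\[
\exp\int_0^\infty\big(\e^{{\rm i}\langle\ell_x,v\rangle}-1-{\rm i}\langle\ell_x,v\rangle\big)\Lambda({\rm d}x),
\]
which is that of the compensated Poisson integral.\hfill$\square$

\subsection{Proof of Theorem \ref{cont}}
By Lemma \ref{struct}(c), the bounded sequence $\zeta_n/\sigma$ is relatively compact in $\HH$. Take a subsequence as in Step 1 along which $\zeta_n/\sigma\to\zeta$ and $\E c_n^2(X)\to v$. Under $W(\lambda_n,k_n)$, the log-likelihood ratio is $n^{-1/2}\sum_jc_n(X_j)-v/2+o_\PP(1)$. By the Lindeberg--Feller theorem, it is asymptotically Gaussian jointly with $V_n/\sigma$, with cross-covariance $\zeta$. Under the alternatives, $V_n/\sigma$ remains tight by contiguity, and Le Cam's third lemma \cite[Chapter 6]{V98} gives $V_n/\sigma\cd G+\zeta$. Also $G_n+\zeta_n/\sigma\cd G+\zeta$. Since $\|G+\zeta\|^2$ has a continuous distribution function, P\'olya's theorem finishes the proof.\hfill$\square$

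\subsection{Proof of Theorem \ref{boot}}
We analyze the bootstrap through local parameters, an idea that can be found in \cite{B97}. For $\delta\in\R^2$, let $\theta_n(\delta)$ be the parameter under which $k_n\log(X_j/\lambda_n)$ has density $b\,p(a+bz)$, where $(a,b-1)^\top=\delta/\sqrt n$. Then $\widehat\theta_n=\theta_n(\eta_n)$. If $\delta_n\to\delta$, the log-likelihood ratio of $\theta_n(\delta_n)$ with respect to $\theta_n$ is
\begin{equation}\label{lan}
\frac1{\sqrt n}\sum_{j=1}^n\delta^\top\rho(Z_j)-\frac12\delta^\top J\delta+o_\PP(1).
\end{equation}
This is local asymptotic normality of the fixed family $b\,p(a+bz)$, see \cite[Theorem 7.2]{V98}. Moreover, $\sup_x|H_n^*(x)-H_{n,\widehat\theta_n}(x)|=o_\PP(1)$ by the Dvoretzky--Kiefer--Wolfowitz inequality.

(a) Take a subsequence as in Step 1. Since $\E[\rho(Z)W(Z)]=0$, the sequences $V_n/\sigma_{\theta_n}$ and \eqref{lan} are asymptotically Gaussian and independent. By Le Cam's third lemma, $T_n/\sigma_{\theta_n}^2\cd\|G\|^2$ also under $\theta_n(\delta_n)$. Hence $\sup_x|H_{n,\theta_n(\delta)}(x)-H_{n,\theta_n}(x)|\to0$ locally uniformly in $\delta$. As $\eta_n$ is tight, the first claim follows. Consequently $c_n^*/\sigma_{\theta_n}^2$ converges in probability to the $(1-\alpha)$-quantile of $\|G\|^2$, which gives the second claim.

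(b) Now $\log X_j=Z_j/k$. Put
\[
I_n=\frac1n\sum_{j=1}^nq_{\widehat a,\widehat b}(Z_j)1\{Z_j<0\},\qquad D_n=\frac1{nk}\sum_{j=1}^n\e^{-|Z_j|/k},\qquad E_n=n\min_{j\le n}|Z_j| .
\]
We first expand $I_n$. The function $\xi(z)=(1-\e^z)1\{z<0\}-1/\e$ has mean zero. Integration by parts gives $\E[\rho'(Z)1\{Z<0\}]=(0,1/\e)^\top-\E[\rho(Z)\xi(Z)]$. With $\xi_0=\xi-\rho^\top J^{-1}\E[\rho(Z)\xi(Z)]$, a Taylor expansion yields
\[
\sqrt n\,(I_n-1/\e)=N_n+\eta_{n,2}/\e+o_\PP(1),\qquad N_n=n^{-1/2}\sum_{j=1}^n\xi_0(Z_j).
\]
Here $\xi_0$ is orthogonal to $\rho$. Also $s_0=|\xi_0|_2>0$, because $\xi$ is bounded and non-zero, whereas non-trivial linear combinations of $\rho_1,\rho_2$ are unbounded. Put $s^2=s_0^2+(J^{-1})_{22}/\e^2$ and $c_0=s/s_0>1$.

Next, $\PP(E_n>x)\to\exp(-2x/\e)$ for $x>0$, so the probability of $A_n=\{E_n>\kappa/2\}$ tends to $\beta$. Since $nk=\kappa/\log n$ and $p\le1/\e$,
\[
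D_n\ge\kappa^{-1}n^{-E_n/\kappa}\log n,\qquad\E[D_n1\{E_n>x\}]\le n^{-x/\kappa}.
\]
Taking $x$ close to $0$, and then slightly larger than $\kappa/2$, we see that $D_n=o_\PP(1)$ and $\sqrt n\,D_n1_{A_n}=o_\PP(1)$. Outside $A_n$, we have $\sqrt n\,D_n\ge\kappa^{-1}\log n$.

The likelihood equation $\sum_j\e^{\widehat a+\widehat bZ_j}=n$ gives $k\max_j|q_{\widehat a,\widehat b}(Z_j)|\le\widehat b\,nk=o_\PP(1)$. So \eqref{Vu} with $u=g$ and Lemma \ref{curve} yield
\[
-\frac{V_n}{\sqrt n\,k}=I_n\iota+\frac1{nk}\sum_{j=1}^n\varphi'(Z_j/k)+o_\PP(D_n).
\]
The second term has norm $\lesssim D_n$, and its scalar product with $-\iota$ is $\asymp D_n$. Expanding the norm around $I_n\iota$, we obtain
\[
\Xi_n:=\sqrt n\Big(\frac{\sqrt{T_n}}{\sqrt n\,k\|\iota\|}-\frac1\e\Big)=N_n+\frac{\eta_{n,2}}\e-C_n\sqrt n\,D_n+o_\PP(1),
\]
where $C_n$ lies between two positive constants with probability tending to one. Thus $\Xi_n=N_n+\eta_{n,2}/\e+o_\PP(1)$ on $A_n$, while $\Xi_n\to-\infty$ in probability outside $A_n$.

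Given $A_n$, the $Z_j$ are i.i.d.\ with the law of $Z$ conditioned on $|Z|>\kappa/(2n)$. This conditioning changes the means of $\xi_0$ and $\rho$ by $O(1/n)$ only, so the central limit theorem holds given $A_n$ with the same limit. Hence $1_{A_n}$, $N_n$ and $\eta_n$ are asymptotically independent.

Under $\theta_n(\delta_n)$, consider the same functions of the data, with $Z_j=k_n\log X_j$. The expansions above persist by contiguity. By \eqref{lan} and Le Cam's third lemma \cite[Theorem 6.6]{V98}, the only change in the joint limit law is a shift of $\eta_n$ by $\delta$. Therefore, for each $x$ and locally uniformly in $\delta$,
\[
\PP_{\theta_n(\delta)}(\Xi_n>x+\delta_2/\e)\to\beta\,\Phi(-x/s).
\]
Since $\Xi_n$ is a deterministic, strictly increasing function of $T_n$, the critical value on the scale of $\Xi_n$ is $\eta_{n,2}/\e-s\Phi^{-1}(\alpha/\beta)+o_\PP(1)$. Consequently,
\[
\PP(T_n>c_n^*)=\PP\big(A_n,\ N_n>-s\Phi^{-1}(\alpha/\beta)\big)+o(1)\to\beta\,\Phi\big(c_0\Phi^{-1}(\alpha/\beta)\big),
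\]
as claimed.\hfill$\square$

\subsection{Proof of Theorem \ref{cons}}
Let $P$ be the common law of the observations, let $X\sim P$, and let $P_n$ be the empirical measure. Fix a data sequence for which $P_n\to P$ weakly on $(0,\infty)$. Almost every sequence has this property.

\emph{The shape estimates are bounded.} Put $\widehat Z_j=\widehat k_n\log(X_j/\widehat\lambda_n)$. For maximum likelihood, $n^{-1}\sum_j\widehat Z_j(\e^{\widehat Z_j}-1)=1$, and $|z|\le1+z(\e^z-1)$ for all $z$. For the moment estimators, $n^{-1}\sum_j\widehat Z_j^2\le\gamma^2+\pi^2/6<4$. In both cases $n^{-1}\sum_j|\widehat Z_j|\le2$, and so
\[
\widehat k_n\iint\min(1,|\log x-\log x'|)\,P_n({\rm d}x)P_n({\rm d}x')\le4 .
\]
The integral has a positive limit, since $P$ is non-degenerate. Hence $\limsup\widehat k_n<\infty$.

\emph{The statistic grows linearly.} Suppose that $T_n/n\to0$ along a subsequence. Along a further subsequence, $V_n(t)/\sqrt n\to0$ for almost every $t$, $\widehat k_n\to k\in[0,\infty)$, and $\widehat c_n:=\widehat k_n\widehat\lambda_n^{-\widehat k_n}\to c\in[0,\infty]$. For $0<t<t'$,
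\[
\frac{V_n(t')-V_n(t)}{\sqrt n}=\int\Big[\big(\widehat c_nx^{\widehat k_n}+1-\widehat k_n\big)\frac{\e^{-tx}-\e^{-t'x}}x-t'\e^{-t'x}+t\e^{-tx}\Big]P_n({\rm d}x).
\]
The functions $x^{\widehat k_n-1}(\e^{-tx}-\e^{-t'x})$ are uniformly bounded and converge locally uniformly on $(0,\infty)$ to a positive function. So their $P_n$-integrals converge to the corresponding positive $P$-integral. The terms without $\widehat c_n$ also have finite limits. Thus $c<\infty$, and
\[
\int_t^{t'}\E\big[(cX^k+1-k)\e^{-sX}\big]\dd s=t'\,\E\e^{-t'X}-t\,\E\e^{-tX}
\]
for almost all $t<t'$, hence for all by continuity. Differentiation gives
\[
\E\big[X\e^{-tX}\big]=\frac1t\,\E\big[(k-cX^k)\e^{-tX}\big]=\int_0^\infty\e^{-tx}R(x)\dd x,\qquad t>0,
\]
where $R(x)=\E[(k-cX^k)1\{X\le x\}]$. By the uniqueness theorem for Laplace transforms, $xP({\rm d}x)=R(x)\dd x$. So $P$ has the density $R(x)/x$, and $R$ is locally absolutely continuous with $R'(x)=(k-cx^k)R(x)/x$. If $ck=0$, then $R(x)/x$ is a multiple of a power of $x$, which cannot be a probability density on $(0,\infty)$. If $ck>0$, it is a multiple of $x^{k-1}\exp(-cx^k/k)$, and $P$ is a Weibull law. Both cases are excluded, so $\liminf T_n/n>0$.

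\emph{The test rejects.} Theorem \ref{lin} and Markov's inequality give, for $x\ge1$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\big(1-H_{n,\theta}(x\sigma_\theta^2)\big)\le4/x .
\]
Since $\sigma_\theta\lesssim1+k$ and $\widehat k_n$ is bounded, the bootstrap laws $H_{n,\widehat\theta_n}$ form a tight sequence, whether or not $\widehat\theta_n$ approaches the boundary of $\Theta$. As $T_n\to\infty$, the conditional expectation of the proportion of bootstrap values that are at least $T_n$ tends to $0$. If $c_n^*\ge T_n$, this proportion is at least $\alpha$. So the conditional probability of $\{c_n^*\ge T_n\}$ tends to $0$ for almost every data sequence, and dominated convergence completes the proof.\hfill$\square$

\end{document}
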